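\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\title{Quadratic Pareto frontiers in bi-criteria decision problems with few pairwise comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\maketitle

\begin{abstract}
We consider the rating of $n$ alternatives by log-Chebyshev approximation of real-valued pairwise comparisons made under two criteria. The known tropical solution describes the Pareto frontier by a function with $n(n-1)/2$ terms. We ask how far this description can be shortened when the compared pairs form a connected graph with only $n-1+r$ edges. For every fixed $\varepsilon>0$, we construct problems with $r\leq n^{\varepsilon}$ whose frontier has $\Omega(n^{2})$ segments in logarithmic scale, and is thus quadratic in the size of the data. If $r$ exceeds a constant and is at most $2^{\sqrt{\log n}}$, the largest number of segments is shown to be $nr^{\Theta(\log r)}$. The transition from almost linear to almost quadratic frontiers takes place at $r=2^{\Theta(\sqrt{\log n})}$. For any fixed number $d\geq2$ of criteria, the same results hold for facets, with $n^{d-1}$ and $n^{d}$ as the two extreme orders of growth. As an application, we obtain sparse max-plus matrices whose spectral radius has quadratically many breakpoints when a parameter is added to some of the rows.
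\end{abstract}

\section{Introduction}

Tropical optimization studies extremal problems over semifields with idempotent addition. One of its attractions is that a problem can often be solved completely, by an explicit formula. Once such a formula is found, it is natural to ask whether its length is due to the method or to the problem.

The rating of alternatives from pairwise comparisons under several criteria is a problem of this kind. It is treated as a multi-objective problem over max-algebra in \cite{Gursoy}. For two criteria and $n$ alternatives, Krivulin \cite{Krivulin2018} obtained all Pareto-optimal solutions, and represented the Pareto frontier by a function with $n(n-1)/2$ terms. Constraints on the ratings are added in \cite{Krivulin2021,Krivulin2023}, and problems with more criteria are solved under other principles of optimality in \cite{Krivulin2022}.

The number of terms in this function equals the number of pairs of alternatives. In practice, only some pairs may be compared (see, e.g., \cite{Harker,Csato}), and $n-1$ comparisons are enough to connect all alternatives. The solution in \cite{Krivulin2018} still applies, but its length is now quadratic in the amount of data. One might expect most terms to become superfluous. Indeed, with $n-1$ comparisons the frontier has at most one segment, and the easy way to produce many segments spends a new comparison on each of them.

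A closely related question concerns the breakpoints of the parametric cycle mean. The case where a parameter is added to some rows of a max-plus matrix is examined in \cite{Plavka}. A recent algorithm of Nishida \cite{Nishida} relies on the bound $O(n^{2}W)$ for the number of breakpoints, where $W$ bounds the integer coefficients of the parameter. This bound does not take the number of arcs into account either. For parametric shortest paths, the worst-case number of breakpoints is $n^{\Theta(\log n)}$, by the upper bound of Gusfield \cite{Gusfield} and the constructions in \cite{Carstensen,Mulmuley,Gajjar}. These constructions need a wide range of coefficients. In our problem the coefficients are $0$ and $1$, for which a shortest path has fewer than $n$ breakpoints (see \cite{Karp}). We are not aware of an earlier superlinear lower bound for the frontier, or for the cycle mean with such coefficients, on graphs with $O(n)$ edges.

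In this paper, we estimate the largest number $K_{d}(n,r)$ of facets of the Pareto frontier, in logarithmic scale, for problems with $d$ criteria and a connected graph of at most $n-1+r$ compared pairs. The values of the comparisons are not restricted to a finite scale. For every fixed $d\geq2$ and all sufficiently large $n$ and $r$, we prove that
\begin{equation*}
\delta\min\{n^{d-1}r^{\delta\log r},\ n^{d-C/\log r}\}
\leq
K_{d}(n,r)
\leq
\min\{n^{d-1}r^{C\log r},\ n^{d}\},
\end{equation*}
where $\delta,C>0$ depend only on $d$. In particular, for any fixed $\varepsilon>0$, a positive fraction of the terms in \cite{Krivulin2018} can be indispensable when only $n+n^{\varepsilon}$ pairs are compared. On the other hand, $n^{1+o(1)}$ terms always suffice if $r\leq2^{o(\sqrt{\log n})}$.

The main work is in the lower bound. We repeatedly replace each corner of a polygon by a small affine copy of another polygon, in the spirit of the iterated folding in \cite{BenTal}. To keep the graph small, many parts of a cycle share one subnetwork, in which a shift is followed by the opposite shift. This device is adapted from the use of a network and its reverse in \cite{Mulmuley} (see also \cite{Gajjar}). The new point is to take the shifts from a planar set of primitive integer vectors. One step then multiplies the number of alternatives by $O(N)$ and the number of segments by $\Omega(N^{2})$, whereas our bound on $r$ grows by a factor independent of $N$. The upper bound follows the halving idea of Gusfield, which has been extended to several parameters in \cite{Gajjar,Barth}, and by Chillara, Gajjar and Raja (see the account in \cite{Polyhedral}).

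The rest of the text has the following plan. Section~\ref{S-DP} states the decision problem, and Section~\ref{S-PR} collects preliminary results. The recursive construction is given in Section~\ref{S-C}, and the main theorem is proved in Section~\ref{S-M}. Section~\ref{S-E} contains two simple examples, and Section~\ref{S-A} an application to the parametric eigenvalue problem.

\section{Decision problems with incomplete comparisons}
\label{S-DP}

\subsection{Approximation in log-Chebyshev sense}

Let $\Gamma$ be a connected simple graph on the alternatives $1,\ldots,n$, whose edges are the compared pairs. We replace all comparisons and ratings by their logarithms. A comparison matrix on $\Gamma$ is then a matrix $\bm{A}=(a_{ij})$ with $a_{ii}=0$, with real entries $a_{ij}=-a_{ji}$ on the edges of $\Gamma$, and with $a_{ij}=-\infty$ elsewhere. The error of a vector of ratings $\bm{x}\in\mathbb{R}^{n}$ is
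\begin{equation*}
\max_{\{i,j\}\in\Gamma}|a_{ij}-x_{i}+x_{j}|
=
\max_{1\leq i,j\leq n}(a_{ij}-x_{i}+x_{j}).
\end{equation*}
In max-plus notation, the right-hand side is written as $\bm{x}^{-}\bm{A}\bm{x}$.

Given comparison matrices $\bm{A}_{c}=(a_{ij}^{(c)})$ on $\Gamma$ for the criteria $c=1,\ldots,d$, the problem is to
\begin{equation}
\text{minimize}\quad
(\bm{x}^{-}\bm{A}_{1}\bm{x},\ \ldots,\ \bm{x}^{-}\bm{A}_{d}\bm{x}).
\label{P-main}
\end{equation}
Its Pareto frontier consists of the attainable error vectors that are minimal in the componentwise order.

\subsection{Pareto frontier for two criteria}

If $d=2$, we denote the matrices by $\bm{A}$ and $\bm{B}$, and the errors by $\alpha$ and $\beta$. By \cite[Theorem~3]{Krivulin2018}, the frontier is either a point or the graph, over a closed interval, of the function
\begin{equation}
H(\alpha)
=
\max_{\substack{m,k\geq1\\ m+k\leq n}}\frac{w_{mk}-m\alpha}{k},
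\label{E-H}
\end{equation}
where $w_{mk}$ is the largest max-plus trace of a product of $m$ factors $\bm{A}$ and $k$ factors $\bm{B}$. The least number of terms in a representation of this curve by a maximum of affine functions equals the number of its straight segments. This is the quantity to be estimated.

\section{Definitions and preliminary results}
\label{S-PR}

Apart from the objectives in \eqref{P-main} and condition \eqref{I-Tr}, all formulas use ordinary arithmetic. Logarithms are to base $2$. We write $\langle\cdot,\cdot\rangle$ for the inner product, $|\bm{v}|$ for the sum of the entries of a nonnegative vector, $\bm{1}$ for the vector of ones, and $\bm{e}_{1},\bm{e}_{2}$ for the unit vectors in the plane.

\subsection{Cycles and the feasible area}

Consider problem \eqref{P-main} with arbitrary square matrices over $\mathbb{R}\cup\{-\infty\}$. Its feasible area $P$ is the set of $\bm{z}\in\mathbb{R}^{d}$ for which some $\bm{x}\in\mathbb{R}^{n}$ satisfies $\bm{x}^{-}\bm{A}_{c}\bm{x}\leq z_{c}$ for all $c$. The Pareto frontier is the set of minimal points of $P$.

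For each finite entry $a_{ij}^{(c)}$, we draw an arc from $i$ to $j$ with color $c$ and cost $z_{c}-a_{ij}^{(c)}$. A cycle is a closed directed walk without repeated vertices; cycles that differ in the color of an arc are distinct. The type $\bm{v}\in\mathbb{Z}^{d}$ of a cycle lists the numbers of its arcs of each color. Its cost is $\langle\bm{v},\bm{z}\rangle-w$, where the weight $w$ is the sum of the corresponding entries.

By the classical criterion for systems of difference inequalities, $\bm{z}\in P$ if and only if all cycles have nonnegative cost at $\bm{z}$. In the max-plus notation of \cite[Theorem~2]{Krivulin2018}, this is the condition
\begin{equation}
\mathop{\mathrm{Tr}}(z_{1}^{-1}\bm{A}_{1}\oplus\cdots\oplus z_{d}^{-1}\bm{A}_{d})\leq0.
\label{I-Tr}
\end{equation}

Thus $P$ is a full-dimensional polyhedron that is closed under increasing the coordinates, and each facet of $P$ is defined by a cycle whose type is a normal to the facet. A facet lies in the Pareto frontier exactly when its normal has all entries positive. We call such facets Pareto facets.

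For $d=2$, we call the vertices of the polygon $P$ corners. Every bounded side is a Pareto facet, and hence a feasible area with $V$ corners has at least $V-1$ Pareto facets.

We denote by $K_{d}(n,r)$ the largest number of Pareto facets over all $d$-tuples of comparison matrices on a common connected graph with $n$ vertices and at most $n-1+r$ edges.

\subsection{Facet normals and reciprocal matrices}

A point $\bm{z}$ is called a witness for a positive vector $\bm{v}$ if some cycle has negative cost at $\bm{z}$, and all cycles whose types are not proportional to $\bm{v}$ have positive cost.

\begin{lemma}
\label{L-witness}
The feasible area has a facet with normal $\bm{v}$ if and only if $\bm{v}$ has a witness. Hence, after a sufficiently small change of the finite entries, every normal of a Pareto facet is still the normal of a Pareto facet.
\end{lemma}
\begin{proof}
Take a point in the relative interior of a facet with normal $\bm{v}$. Some cycle has zero cost there. The cost of any such cycle vanishes on the whole facet, and so its type is proportional to $\bm{v}$. A small move in the direction $-\bm{1}$ gives a witness.

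Conversely, a witness lies outside $P$, and thus violates the inequality of a cycle that defines a facet. The type of this cycle is proportional to $\bm{v}$. The last assertion holds because a witness is defined by finitely many strict inequalities.
\end{proof}

The next statement allows us to disregard reciprocity in the constructions.

\begin{lemma}
\label{L-reciprocal}
Let $\bm{A}_{1},\ldots,\bm{A}_{d}$ be matrices without cycles of length one or two, for which problem \eqref{P-main} has $K$ Pareto facets. Let $\Gamma$ be a connected graph, on the same or a larger set of vertices, that has the edge $\{i,j\}$ whenever some $a_{ij}^{(c)}$ is finite. Then there are $d$ comparison matrices on $\Gamma$ with at least $K$ Pareto facets, and with zero entries on all other edges of $\Gamma$.
\end{lemma}
\begin{proof}
Take a large number $R$. For each finite $a_{ij}^{(c)}$, put $a_{ij}^{(c)}+R$ in position $(i,j)$ of the $c$th matrix, and the opposite number in position $(j,i)$. These assignments do not conflict, as there are no cycles of length one or two. Set to zero the diagonal entries and the remaining entries on the edges of $\Gamma$.

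Fix a witness $\bm{z}$ for each of the $K$ normals. At the point $\bm{z}+R\bm{1}$, the old arcs have the same costs as they had at $\bm{z}$, whereas the costs of the new arcs tend to $+\infty$ with $R$. For large $R$, this point is a witness for the same normal.
\end{proof}

\subsection{Convex polygons}

\begin{lemma}
\label{L-tangents}
There is $N_{0}\geq2$ such that, for every integer $N\geq N_{0}$, one can find a number $T\geq N^{2}/2$, pairwise non-proportional vectors $\bm{p}_{0},\ldots,\bm{p}_{T}\in\{N+1,\ldots,2N\}^{2}$, functions $f_{i}(\bm{z})=\langle\bm{p}_{i},\bm{z}\rangle-\gamma_{i}$, and distinct points $\bm{z}_{1},\ldots,\bm{z}_{T}$ with
\begin{equation}
f_{t-1}(\bm{z}_{t})=f_{t}(\bm{z}_{t})=0,
\qquad
f_{i}(\bm{z}_{t})>0
\quad\text{for } i\notin\{t-1,t\}.
\label{E-corners}
\end{equation}
\end{lemma}
\begin{proof}
The number of pairs in $\{N+1,\ldots,2N\}^{2}$ that are not coprime is at most the sum of $(N/p+1)^{2}$ over the primes $p\leq2N$, which does not exceed $N^{2}\sum_{p}p^{-2}+O(N\log N)$. Since $\sum_{p}p^{-2}<1/2$, there are at least $N^{2}/2+1$ coprime pairs for large $N$.

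List the coprime pairs $\bm{p}_{i}=(m_{i},k_{i})$ in increasing order of $m_{i}/k_{i}$, and put $\gamma_{i}=2\sqrt{m_{i}k_{i}}$. On the curve $\alpha\beta=1$, $\alpha>0$, each $f_{i}$ is nonnegative and vanishes at one point, and these points are distinct. Therefore each line $f_{i}=0$ carries a side of the polygon given by $f_{0},\ldots,f_{T}\geq0$, and the sides follow in the order of their slopes. The corners of this polygon satisfy \eqref{E-corners}.
\end{proof}

\begin{lemma}
\label{L-copies}
Let $P$ be a convex polygon, possibly unbounded, with $V$ corners. Let $\bm{z}_{1},\ldots,\bm{z}_{T}$ be distinct points with open neighborhoods $U_{1},\ldots,U_{T}$, and let $\Psi_{t}$ be invertible affine maps of the plane with $\Psi_{t}(\bm{z}_{t})=\bm{0}$. Suppose that, for all small $\rho>0$, a convex polygon $P_{\rho}$ coincides with $\Psi_{t}^{-1}(\rho P)$ within $U_{t}$ for each $t$. Then $P_{\rho}$ has at least $TV$ corners if $\rho$ is small enough.
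\end{lemma}
\begin{proof}
We may assume the neighborhoods to be disjoint. As $\rho\to0$, the $V$ corners of $\Psi_{t}^{-1}(\rho P)$ tend to $\bm{z}_{t}$. Once they are in $U_{t}$, they are corners of $P_{\rho}$.
\end{proof}

\section{Construction of polygons with many corners}
\label{S-C}

A graph with small $r$ consists of a few long paths. We first work with a compressed form, in which a path is a single node.

\subsection{Schemes}

A scheme $S$ is a finite directed graph without parallel arcs, in which each arc has a real weight, and each node has a type, which is a nonzero vector of two nonnegative integers. The type $\bm{v}$ of a cycle is the sum of the types of its nodes, and its weight $w$ is the sum of the weights of its arcs. Its cost at $\bm{z}\in\mathbb{R}^{2}$ is $\langle\bm{v},\bm{z}\rangle-w$. The cost of a path, including both end nodes, is defined in the same way.

Let $P(S)$ be the set of points at which all cycles have nonnegative cost. We measure a scheme by the number $s(S)$ of its nodes, by its length $L(S)$, which is the sum of $|\bm{\tau}|$ over the types $\bm{\tau}$ of all nodes, and by the number $V(S)$ of corners of $P(S)$. Our aim is to make $V$ comparable with $L^{2}$ while $s$ is much smaller than $L$.

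A node of type $\bm{\tau}'+\bm{\tau}''$ can be split into nodes of types $\bm{\tau}'$ and $\bm{\tau}''$ joined by an arc of zero weight, where the first node takes the incoming arcs and the second the outgoing arcs. Splitting changes neither $P(S)$ nor $L(S)$.

We start from a scheme that has a separate arc for each side.

\begin{lemma}
\label{L-seed}
For every integer $M\geq N_{0}$, there is a scheme with $s=L=4M$ and $V\geq M^{2}/2$, in which all nodes are of type $\bm{e}_{1}$ or $\bm{e}_{2}$.
\end{lemma}
\begin{proof}
Take the path
\begin{equation*}
u'_{2M}\to\cdots\to u'_{1}\to u_{1}\to\cdots\to u_{2M}
\end{equation*}
with zero weights, where the nodes $u_{m}$ are of type $\bm{e}_{1}$ and the nodes $u'_{k}$ of type $\bm{e}_{2}$. Apply Lemma~\ref{L-tangents} with $N=M$, and for each $\bm{p}_{i}=(m,k)$ add an arc $u_{m}\to u'_{k}$ of weight $\gamma_{i}$. Every cycle contains exactly one added arc, and the costs of the cycles are the functions $f_{i}$.
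\end{proof}

\subsection{Refinement of a scheme}

Fix an integer $N\geq N_{0}$, and put $Q=4N$. We say that a scheme is of level $j$ if the type of each node is $\sigma\bm{e}_{1}$ or $\sigma\bm{e}_{2}$, where $\sigma=aQ^{i}$ for some integers $1\leq a<Q$ and $0\leq i\leq j$.

One could multiply the number of corners by replacing each node with its own network like that in Lemma~\ref{L-seed}, but then $s$ would grow as fast as $L$. In the next lemma, one network with $O(N^{2})$ nodes serves $N^{2}$ nodes at a time.

\begin{lemma}
\label{L-refine}
For every scheme $S$ of level $j$, there is a scheme $S'$ of level $j+1$ such that
\begin{align*}
V(S')&\geq Q^{2}V(S)/32,
\\
L(S')&\leq5QL(S)+Q^{j+5},
\\
s(S')&\leq24s(S)+2(j+1)Q^{3}.
\end{align*}
\end{lemma}
\begin{proof}
We take $T$, $\bm{p}_{i}$, $\gamma_{i}$, $f_{i}$ and $\bm{z}_{t}$ from Lemma~\ref{L-tangents}, and a parameter $\rho>0$.

\emph{Construction.} Divide the nodes of each type into full groups of $N^{2}$ nodes and at most one smaller group. Within each group, give the nodes $u$ distinct labels $\bm{y}(u)\in\{1,\ldots,N\}^{2}$.

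Consider a group $g$ whose nodes are of type $\sigma\bm{e}_{c}$. Let $I_{g}$ be the set of even numbers in $\{0,\ldots,T\}$ if $c=1$, and the set of odd numbers if $c=2$. Replace each node $u$ of the group by two nodes $u^{\mathrm{in}}$ and $u^{\mathrm{out}}$, both of type $\sigma\bm{y}(u)$. For each $\bm{\xi}\in\{1,\ldots,2N-1\}^{2}$, add a middle node $(g,\bm{\xi})$ of type $2\sigma\bm{\xi}$. For each $u$ in the group and each $i\in I_{g}$, draw the two arcs
\begin{equation*}
u^{\mathrm{in}}\to(g,\bm{p}_{i}-\bm{y}(u))\to u^{\mathrm{out}},
\end{equation*}
both of weight $\sigma\gamma_{i}$. The middle node exists because the entries of $\bm{p}_{i}-\bm{y}(u)$ lie between $1$ and $2N-1$.

Finally, for each arc $u\to v$ of weight $w$ in $S$, draw an outer arc $u^{\mathrm{out}}\to v^{\mathrm{in}}$ of weight $\rho w$. Denote the resulting scheme by $S_{\rho}$.

\emph{Corners.} In any cycle of $S_{\rho}$, outer arcs alternate with passages
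\begin{equation*}
u^{\mathrm{in}}\to(g,\bm{\xi})\to v^{\mathrm{out}},
\end{equation*}
where $u$ and $v$ belong to the group $g$. For such a passage, we have $\bm{\xi}+\bm{y}(u)=\bm{p}_{i}$ and $\bm{\xi}+\bm{y}(v)=\bm{p}_{i'}$ with $i,i'\in I_{g}$. Its cost is
\begin{equation}
\sigma\langle\bm{y}(u)+2\bm{\xi}+\bm{y}(v),\bm{z}\rangle-\sigma\gamma_{i}-\sigma\gamma_{i'}
=
\sigma(f_{i}(\bm{z})+f_{i'}(\bm{z})).
\label{E-passage}
\end{equation}
Since the labels in a group are distinct, $i=i'$ implies $u=v$.

Fix $t\in\{1,\ldots,T\}$, and denote by $i_{1}$ the even number and by $i_{2}$ the odd number in $\{t-1,t\}$. Call a passage proper if both $i$ and $i'$ are in $\{t-1,t\}$. By \eqref{E-corners} and \eqref{E-passage}, the cost of a passage at $\bm{z}_{t}$ is zero if it is proper, and positive otherwise. Hence a cycle with an improper passage has positive cost when $\bm{z}=\bm{z}_{t}$ and $\rho=0$. The set of cycles is finite and does not depend on $\rho$. Therefore all these cycles have positive cost in a fixed neighborhood $U_{t}$ of $\bm{z}_{t}$ for all small $\rho$.

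The indices $i$ and $i'$ of a passage have the same parity. So a proper passage in a group of type $\sigma\bm{e}_{c}$ has $i=i'=i_{c}$, leads from some $u^{\mathrm{in}}$ to the corresponding $u^{\mathrm{out}}$, and costs $2\sigma f_{i_{c}}(\bm{z})$. Each node $u$ of $S$ has exactly one proper passage, and these passages are pairwise disjoint. Thus the cycles of $S_{\rho}$ with only proper passages are in one-to-one correspondence with the cycles of $S$. A cycle of type $(m,k)$ and weight $w$ in $S$ corresponds to a cycle of cost
\begin{equation*}
2mf_{i_{1}}(\bm{z})+2kf_{i_{2}}(\bm{z})-\rho w.
\end{equation*}

Put $\Psi_{t}=(2f_{i_{1}},2f_{i_{2}})$. We have shown that, for small $\rho$, a point $\bm{z}\in U_{t}$ lies in $P(S_{\rho})$ if and only if $\Psi_{t}(\bm{z})\in\rho P(S)$. The map $\Psi_{t}$ vanishes at $\bm{z}_{t}$, and is invertible because $\bm{p}_{t-1}$ and $\bm{p}_{t}$ are not proportional. By Lemma~\ref{L-copies}, we can fix $\rho$ so that
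\begin{equation*}
V(S_{\rho})\geq TV(S)\geq N^{2}V(S)/2=Q^{2}V(S)/32.
\end{equation*}

\emph{Length.} Since $|\bm{y}(u)|\leq2N$, the nodes $u^{\mathrm{in}}$ and $u^{\mathrm{out}}$ contribute at most $4NL(S)=QL(S)$ to the length. The middle nodes of a group of type $\sigma\bm{e}_{c}$ contribute
\begin{equation*}
2\sigma\sum_{\bm{\xi}}|\bm{\xi}|=4\sigma N(2N-1)^{2}\leq16N^{3}\sigma.
\end{equation*}
The sum of $\sigma$ over the full groups is at most $L(S)/N^{2}$. As each type has at most one smaller group, the sum over the smaller groups is at most
\begin{equation*}
2\sum_{a=1}^{Q-1}\sum_{i=0}^{j}aQ^{i}=Q(Q^{j+1}-1)<Q^{j+2}.
\end{equation*}
It follows that $L(S_{\rho})\leq QL(S)+16NL(S)+16N^{3}Q^{j+2}\leq5QL(S)+Q^{j+5}$.

\emph{Number of nodes.} There are at most $s(S)/N^{2}+2(j+1)Q$ groups, each with fewer than $4N^{2}=Q^{2}/4$ middle nodes. So $S_{\rho}$ has at most $6s(S)+(j+1)Q^{3}/2$ nodes.

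Each entry of the type of a node in $S_{\rho}$ is of the form $aa'Q^{i}$, where $1\leq a,a'<Q$ and $i\leq j$. In base $Q$, its nonzero digits are in positions $i$ and $i+1$ only. We can therefore split each node into at most four nodes to obtain a scheme $S'$ of level $j+1$, which satisfies all three inequalities.
\end{proof}

\begin{theorem}
\label{T-schemes}
For every integer $h\geq4$ and every $Q\geq4N_{0}$ divisible by four, there is a scheme with
\begin{equation*}
s\leq25^{h}Q^{4},
\qquad
L\leq(6Q)^{h},
\qquad
V\geq(Q^{2}/32)^{h}.
\end{equation*}
\end{theorem}
\begin{proof}
Lemma~\ref{L-seed} with $M=Q^{4}$ gives a scheme of level $0$. By induction, $j$ applications of Lemma~\ref{L-refine} yield a scheme of level $j$ with
\begin{equation*}
s\leq4\cdot25^{j}Q^{4},
\qquad
L\leq4\cdot6^{j}Q^{j+4},
\qquad
V\geq Q^{2j+8}/(2\cdot32^{j}).
\end{equation*}
The induction step uses the inequalities $2(j+1)Q^{3}\leq4\cdot25^{j}Q^{4}$ and $Q^{j+5}\leq4\cdot6^{j}Q^{j+5}$. It remains to take $j=h-4$.
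\end{proof}

\section{Size of the Pareto frontier}
\label{S-M}

\subsection{From schemes to matrices}

We now expand a scheme into a pair of matrices. Stretching all paths by a factor $\ell$ allows the number of corners to be multiplied by $\ell$ without any increase in $r$.

\begin{lemma}
\label{L-expand}
Let $S$ be a scheme with parameters $s$, $L$ and $V\geq1$, and let $\ell\geq3$ be an integer. Then there are matrices $\bm{A}$ and $\bm{B}$ of order $\ell L$ for which problem \eqref{P-main} has at least $\ell V-1$ Pareto facets. Their finite entries lie on the arcs of a directed graph that has at most $\ell L-s+s^{2}$ arcs and at most $s$ weakly connected components, and in which the length of every cycle is divisible by $\ell$.
\end{lemma}
\begin{proof}
Split all nodes of $S$ into nodes of types $\bm{e}_{1}$ and $\bm{e}_{2}$, and replace each of these by a directed path with $\ell$ vertices. The incoming arcs enter the first vertex of the path, and the outgoing arcs leave the last. Every node of $S$ has become one path, and $S$ has at most $s^{2}$ arcs. So the graph has the stated properties.

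For $i=1,\ldots,\ell$, put
\begin{equation*}
\theta_{1i}=i+(-1)^{i}/4,
\qquad
\theta_{2i}=i-(-1)^{i}/4,
\qquad
\kappa_{1}=1/4,
\qquad
\kappa_{2}=0.
\end{equation*}
Consider an arc that leaves the $i$th vertex of the path replacing a node of type $\bm{e}_{c}$. Let $\omega=0$ if $i<\ell$. If $i=\ell$, let $\omega=\rho w-\kappa_{c}$, where $w$ is the weight of this arc in the split scheme and $\rho>0$. We assign to the arc the entry $\omega-\theta_{ci}$ in $\bm{A}$ and the entry $\omega$ in $\bm{B}$.

For a cycle of type $(m,k)$ and weight $w$ in $S$, the cheapest coloring of the corresponding cycle of the graph costs $m\Phi_{1}+k\Phi_{2}-\rho w$, where
\begin{equation*}
\Phi_{c}(\alpha,\beta)
=
\kappa_{c}+\sum_{i=1}^{\ell}\min(\alpha+\theta_{ci},\beta).
\end{equation*}
Hence the feasible area is given by the condition $(\Phi_{1},\Phi_{2})\in\rho P(S)$.

On the line $\beta-\alpha=t$, where $t\in\{1,\ldots,\ell\}$, both functions have the form $\ell\alpha+\mathrm{const}$, and
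\begin{equation*}
\Phi_{1}-\Phi_{2}
=
\frac{1}{4}+\frac{1}{2}\sum_{i=1}^{t-1}(-1)^{i}+\frac{(-1)^{t}}{4}
=
0.
\end{equation*}
So they have a common zero on this line. Near it, they are affine with gradients $(t-1,\ell-t+1)$ and $(t,\ell-t)$ in some order, which are linearly independent. For small $\rho$, Lemma~\ref{L-copies} gives at least $\ell V$ corners.
\end{proof}

Further criteria are obtained by perturbing one of the two matrices.

\begin{lemma}
\label{L-criteria}
Suppose that matrices $\bm{A}$ and $\bm{B}$ give at least $K$ Pareto facets, and that the length of every cycle is divisible by $\ell$. If $d\geq2$ and $K\ell\geq8d^{2}$, then there are $d$ matrices, with finite entries only where $\bm{A}$ or $\bm{B}$ has them, that give at least
\begin{equation*}
\frac{K}{4}\left(\frac{K\ell}{8d^{2}}\right)^{(d-2)/2}
\end{equation*}
Pareto facets.
\end{lemma}
\begin{proof}
The case $d=2$ is trivial, and we assume $d\geq3$. By Lemma~\ref{L-witness}, we may take the finite entries of $\bm{A}$ and $\bm{B}$ to be linearly independent over the rationals. If two cycles define the same line, the weight of one is a rational multiple of the weight of the other, and so they have the same arcs. Thus each of the $K$ facets is defined by a unique cycle.

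There are at most $y^{2}/\ell$ positive integer vectors $(m,k)$ for which $m+k$ is divisible by $\ell$ and does not exceed $y$. Hence at least $K/2$ of the facets have cycles with $m+k>\sqrt{K\ell/2}$. After interchanging $\bm{A}$ and $\bm{B}$ if necessary, at least $K/4$ of them have $k>\sqrt{K\ell/8}\geq d$.

Number the positions $(i,j)$ by distinct integers $\pi_{ij}$. For small $\rho>0$, define
\begin{equation*}
a_{ij}^{(1)}=a_{ij},
\qquad
a_{ij}^{(c)}=b_{ij}+\rho c\pi_{ij},
\qquad
c=2,\ldots,d.
\end{equation*}

Fix one of the selected facets, its cycle $Z$ of type $(m,k)$, and a point $(\alpha,\beta)$ in its relative interior. At this point, $Z$ has zero cost, and all other cycles of the bi-criteria problem have positive cost. Let $k=k_{2}+\cdots+k_{d}$ with positive integer summands. Choose numbers $t_{2}<\cdots<t_{d-1}$ in $\mathbb{Z}+1/2$ that divide the values $\pi_{ij}$ on the $\bm{B}$-arcs of $Z$ into consecutive blocks of sizes $k_{2},\ldots,k_{d}$. Put $z_{2}=\beta$ and $z_{c+1}=z_{c}+\rho t_{c}$ for $c=2,\ldots,d-1$.

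For these $c$, changing the color of an arc $(i,j)$ from $c$ to $c+1$ adds $\rho(t_{c}-\pi_{ij})$ to its cost. Therefore, among the cycles obtained by giving the $\bm{B}$-arcs of $Z$ the colors $2,\ldots,d$, the cheapest has type $(m,k_{2},\ldots,k_{d})$, and any other costs at least $\rho/2$ more. The cheapest cycle costs $m(z_{1}-\alpha)+O(\rho)$, and we choose $z_{1}=\alpha+O(\rho)$ to make this cost equal to $-\rho/4$. The other colorings of the $\bm{B}$-arcs of $Z$ then have positive cost. The remaining cycles come from cycles other than $Z$, and have positive cost for small $\rho$. Thus $\bm{z}$ is a witness for $(m,k_{2},\ldots,k_{d})$.

One value of $\rho$ serves all the finitely many choices. The vectors obtained are pairwise non-proportional, since the ratio $m/k$ determines the facet, and hence $m$ itself. Each selected facet gives $\binom{k-1}{d-2}\geq(k/d)^{d-2}$ vectors, which proves the bound.
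\end{proof}

\subsection{Upper bound}

\begin{lemma}
\label{L-upper}
For fixed $d\geq2$ and all $n,r\geq2$, we have $K_{d}(n,r)\leq n^{d-1}r^{O(\log r)}$.
\end{lemma}
\begin{proof}
The cycles of length one or two give $O(n+r)$ inequalities. If $\Gamma$ is a tree, there are no other cycles. Otherwise, delete vertices of degree one from $\Gamma$ as long as possible. Let $U$ be the set of vertices of degree at least three in the remaining graph, or any one vertex if this graph is a cycle. Since its degrees exceed two by at most $2r-2$ in total, we have $|U|\leq2r$. The graph is the union of at most $3r$ threads, that is, paths (possibly closed) with ends in $U$ and no inner vertices in $U$. Every cycle of length at least three consists of at most $|U|$ threads, each traversed in one direction.

For $u,v\in U$, let $D_{uv}^{(j)}(\bm{z})$ be the least cost of a walk from $u$ to $v$ that consists of at most $2^{j}$ directed threads. The empty walk is allowed, and the value is $+\infty$ if there is no such walk. Then
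\begin{equation}
D_{uv}^{(j+1)}=\min_{u'\in U}\bigl(D_{uu'}^{(j)}+D_{u'v}^{(j)}\bigr).
\label{E-doubling}
\end{equation}
Put $J=\lceil\log2r\rceil$. As closed walks decompose into cycles, $P$ is defined by the inequalities for the short cycles together with $D_{uu}^{(J)}(\bm{z})\geq0$ for all $u\in U$.

Consider the $O(n+r)$ hyperplanes on which two arcs in the same position have equal costs. All of them are parallel to $\bm{1}$, and so they divide $\mathbb{R}^{d}$ into only $O((n+r)^{d-1})$ open cells. On each cell, the least cost of each directed thread is affine. Comparing these costs with each other and with zero subdivides the cell by $O(r^{2})$ hyperplanes into cells on which all finite $D_{uv}^{(0)}$ are affine. If all finite $D_{uv}^{(j)}$ are affine on a cell, then comparing the terms in \eqref{E-doubling} subdivides it by at most $|U|^{4}$ hyperplanes into cells on which all finite $D_{uv}^{(j+1)}$ are affine.

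Each subdivision multiplies the number of cells by $O(r^{4d})$. We finish with $(n+r)^{d-1}r^{O(\log r)}$ cells, whose union is dense. The concave function $D_{uu}^{(J)}$ is the minimum of the affine functions with which it coincides on these cells. Since $n+r\leq nr$, the polyhedron $P$ is defined by $n^{d-1}r^{O(\log r)}$ linear inequalities.
\end{proof}

\subsection{Main result}

\begin{theorem}
\label{T-main}
For every $d\geq2$, there are constants $\delta,C>0$ such that, for all integers $n,r\geq C$,
\begin{equation*}
\delta\min\{n^{d-1}r^{\delta\log r},\ n^{d-C/\log r}\}
\leq
K_{d}(n,r)
\leq
\min\{n^{d-1}r^{C\log r},\ n^{d}\}.
\end{equation*}
The lower bound is also achieved by complete comparison matrices in which all but at most $n-1+r$ pairs of alternatives are tied under every criterion.
\end{theorem}
\begin{proof}
Distinct Pareto facets are defined by cycles with distinct types in $\{1,\ldots,n\}^{d}$. Together with Lemma~\ref{L-upper}, this gives the upper bound.

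In the proof of the lower bound, $\delta_{1},\delta_{2},\delta_{3}$ are positive constants that depend only on $d$. Put $n'=n/(4d)$. Suppose that $h$ and $Q$ are as in Theorem~\ref{T-schemes}, and that
\begin{equation}
X=(6Q)^{h}\leq n',
\qquad
2^{10h}Q^{8}\leq r.
\label{I-conditions}
\end{equation}
The scheme given by the theorem has $s^{2}\leq r$, $L\leq X$ and $V\geq\max\{1,2^{-12h}X^{2}\}$.

Take $\ell=\lfloor n/X\rfloor\geq4d$. Apply Lemma~\ref{L-expand}, and then Lemma~\ref{L-criteria} with $K=\ell V-1\geq\ell V/2$, for which $K\ell\geq8d^{2}$. We obtain $d$ matrices of order $\ell L\leq n$, without cycles of length one or two, and with at least $\delta_{1}\ell^{d-1}V^{d/2}$ Pareto facets. Their underlying graph becomes connected after adding at most $s-1$ edges. By attaching $n-\ell L$ vertices of degree one, we get a connected graph with $n$ vertices and at most $n-1+s^{2}$ edges. Lemma~\ref{L-reciprocal} now yields
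\begin{equation}
K_{d}(n,r)
\geq
\delta_{1}\ell^{d-1}V^{d/2}
\geq
\delta_{2}n^{d-1}2^{-6dh}X.
\label{I-basic}
\end{equation}
The same lemma, applied to the complete graph, gives complete matrices with as many facets and with the required ties.

It remains to choose $h$ and $Q$. Assume first that $r\leq n$, and that $r$ is large. Put
\begin{equation*}
Y_{0}=r^{1/16},
\qquad
h_{1}=\left\lfloor\frac{\log r}{20}\right\rfloor,
\qquad
h_{2}=\left\lceil\frac{\log n'}{\log Y_{0}}\right\rceil,
\qquad
h=\min\{h_{1},h_{2}\}.
\end{equation*}
Since $n'\geq\sqrt{n}\geq Y_{0}^{8}$, we have $h\geq4$ and $h\leq h_{2}\leq2\log n'/\log Y_{0}$. Hence the number $Y=\min\{Y_{0},(n')^{1/h}\}$ is at least $\sqrt{Y_{0}}$. Set $Q=4\lfloor Y/24\rfloor$. For large $r$, we have $Q\geq4N_{0}$ and $Y/2\leq6Q\leq Y$. Conditions \eqref{I-conditions} hold, because $Y^{h}\leq n'$, and both $2^{10h}$ and $Q^{8}$ are at most $\sqrt{r}$. It follows from \eqref{I-basic} that
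\begin{equation*}
K_{d}(n,r)\geq\delta_{2}n^{d-1}2^{-7dh}\min\{Y_{0}^{h},n'\}.
\end{equation*}

If $h=h_{2}$, the minimum equals $n'$, and $h\leq32\log n/\log r$. In this case,
\begin{equation*}
K_{d}(n,r)\geq\delta_{3}n^{d-224d/\log r}.
\end{equation*}
Otherwise, the minimum equals $Y_{0}^{h}$, and $h=h_{1}\geq(\log r)/40$. As $2^{-7d}Y_{0}\geq r^{1/32}$ for large $r$, we obtain
\begin{equation*}
K_{d}(n,r)\geq\delta_{2}n^{d-1}r^{(\log r)/1280}.
\end{equation*}

Finally, if $r>n$, we use the matrices constructed for $r=n$. For large $n$, either of the last two bounds is then at least a constant multiple of $n^{d}$.
\end{proof}

\begin{corollary}
\label{C-regimes}
For fixed $d\geq2$, the following statements hold as $n\to\infty$:
\begin{enumerate}
\item If $r\geq n^{\varepsilon}$ for a fixed $\varepsilon>0$, then $K_{d}(n,r)=\Theta(n^{d})$.
\item If $r$ exceeds a constant that depends on $d$, and $r\leq2^{\sqrt{\log n}}$, then $K_{d}(n,r)=n^{d-1}r^{\Theta(\log r)}$.
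\item There is a constant $C'$ such that $K_{d}(n,r)=n^{d-o(1)}$ if $r\geq2^{C'\sqrt{\log n}}$, whereas $K_{d}(n,r)\leq n^{d-1+o(1)}$ if $r\leq2^{o(\sqrt{\log n})}$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the first case, $n^{-C/\log r}\geq2^{-C/\varepsilon}$, and $r^{\delta\log r}\geq n$ for large $n$. In the second, $n^{1-C/\log r}\geq\sqrt{n}\geq r^{(\log r)/2}$ once $\log r\geq2C$. In the third, the choice $C'=\delta^{-1/2}$ gives $r^{\delta\log r}\geq n$, and the last assertion follows from Lemma~\ref{L-upper} and the monotonicity of $K_{d}$ in $r$.
\end{proof}

For $d=2$, the first statement shows that the number of terms in \eqref{E-H} can be reduced by no more than a constant factor, depending on $\varepsilon$, on problems with $n+n^{\varepsilon}$ compared pairs. More generally, any algorithm that lists the Pareto facets takes $\Omega(n^{d})$ operations on some inputs that consist of $O(n)$ numbers.

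\section{Examples with the fewest comparisons}
\label{S-E}

The two smallest values of $r$ can be examined directly. We take $d=2$.

\begin{example}
Let $r=0$, so that $\Gamma$ is a tree. All cycles have length one or two, and the feasible area is given by
\begin{equation*}
\alpha\geq0,
\qquad
\beta\geq0,
\qquad
\alpha+\beta\geq\max_{\{i,j\}\in\Gamma}|a_{ij}-b_{ij}|.
\end{equation*}
Thus $K_{2}(n,0)=1$ for all $n\geq2$, and the frontier has the same form as for two alternatives in \cite[Example~2]{Krivulin2018}.
\end{example}

\begin{example}
Let $r=1$ and $n\geq3$. On the arc that leaves vertex $i$ in the cycle $1\to2\to\cdots\to n\to1$, put the entry $-i$ in $\bm{A}$ and the entry $0$ in $\bm{B}$. Let all other entries be $-\infty$. The feasible area is given by
\begin{equation*}
\sum_{i=1}^{n}\min(\alpha+i,\beta)\geq0,
\end{equation*}
and has a corner on each of the lines $\beta-\alpha=1,\ldots,n$. By Lemma~\ref{L-reciprocal}, we have $K_{2}(n,1)\geq n-1$, and Lemma~\ref{L-upper} shows that the linear order is exact for every fixed $r\geq1$.
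\end{example}

\section{Application to parametric eigenvalue problem}
\label{S-A}

Let $\bm{M}$ be a square max-plus matrix, and let $I$ be a set of its rows. We denote by $\lambda(t)$ the spectral radius (the maximum cycle mean) of the matrix obtained by adding $t$ to all entries in these rows.

\begin{theorem}
\label{T-eigenvalue}
For every $\varepsilon>0$, there is $\delta>0$ such that, for all large $n$, one can find a matrix $\bm{M}$ of order at most $n$ and a set $I$ for which $\lambda(t)$ has at least $\delta n^{2}$ breakpoints, while $\bm{M}$ has at most $n+n^{\varepsilon}$ finite entries, all of them integers.
\end{theorem}
\begin{proof}
Fix an integer $h\geq\max\{4,9/\varepsilon\}$, and put $Q=4\lfloor n^{1/h}/24\rfloor$. For large $n$, Theorem~\ref{T-schemes} gives a scheme $S$ with $L\leq n$, $s^{2}\leq n^{\varepsilon}$ and $V=\Omega(n^{2})$. Split its nodes into nodes of types $\bm{e}_{1}$ and $\bm{e}_{2}$. Let $\bm{M}$ be the matrix of arc weights, and $I$ the set of nodes of type $\bm{e}_{1}$. There are at most $L+s^{2}$ finite entries.

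Place the rows from $I$ in $\bm{A}$ and the other rows in $\bm{B}$, and fill both matrices up with $-\infty$. Their feasible area is $P(S)$, which has at least $V-1$ Pareto facets. By Lemma~\ref{L-witness}, we can make the entries rational, and then scale them to integers, without reducing the number of Pareto facets.

The inequality $m\alpha+k\beta\geq w$ for a cycle is equivalent to $\beta\geq(w+mt)/(m+k)$ with $t=\beta-\alpha$. Hence the feasible area is given by $\beta\geq\lambda(\beta-\alpha)$, and its sides correspond to the linear pieces of $\lambda$. There are at least $V-2$ breakpoints.
\end{proof}

After a change of signs, the theorem shows that the bound $O(n^{2}W)$ on the number of breakpoints in \cite{Nishida} has the exact order for $W=1$, even on graphs with $n+n^{\varepsilon}$ arcs.

\section{Conclusions}

We have examined how the size of the Pareto frontier in the log-Chebyshev rating problem depends on the number of compared pairs. For a fixed number $d$ of criteria and unrestricted values of the comparisons, a spanning tree with $n^{\varepsilon}$ additional edges already gives the same order $n^{d}$ as the complete graph. The number of additional edges at which the exponent passes from $d-1$ to $d$ is $2^{\Theta(\sqrt{\log n})}$.

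The constants in the exponents have not been optimized, and the bounds in Theorem~\ref{T-main} do not match up to a constant factor for all $r$. In particular, we do not know whether the factor $n^{-C/\log r}$ is necessary, or whether $\Omega(n^{2})$ segments can occur with $r=n^{o(1)}$. Another question for further study is the size of the frontier on planar comparison graphs and on graphs of bounded treewidth.

\begin{thebibliography}{99}

\bibitem{Barth}
F.~Barth, S.~Funke, and C.~Proissl.
An upper bound on the number of extreme shortest paths in arbitrary dimensions.
In {\em 30th European Symposium on Algorithms (ESA)}, 2022.

\bibitem{BenTal}
A.~Ben-Tal and A.~Nemirovski.
On polyhedral approximations of the second-order cone.
{\em Math. Oper. Res.}, 26(2):193--205, 2001.

\bibitem{Carstensen}
P.~J. Carstensen.
{\em The Complexity of Some Problems in Parametric Linear and Combinatorial Programming}.
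PhD thesis, University of Michigan, 1983.

\bibitem{Csato}
L.~Csat\'{o} and S.~Boz\'{o}ki.
Incomplete pairwise comparison matrices and their applications.
arXiv:2603.26552, 2026.

\bibitem{Gajjar}
K.~Gajjar and J.~Radhakrishnan.
Parametric shortest paths in planar graphs.
arXiv:1811.05115, 2018.

\bibitem{Gursoy}
B.~B. Gursoy, O.~Mason, and S.~Sergeev.
The analytic hierarchy process, max algebra and multi-objective optimisation.
{\em Linear Algebra Appl.}, 438(7):2911--2928, 2013.

\bibitem{Gusfield}
D.~Gusfield.
{\em Sensitivity Analysis for Combinatorial Optimization}.
PhD thesis, University of California, Berkeley, 1980.

\bibitem{Harker}
P.~T. Harker.
Incomplete pairwise comparisons in the analytic hierarchy process.
{\em Math. Modelling}, 9(11):837--848, 1987.

\bibitem{Karp}
R.~M. Karp and J.~B. Orlin.
Parametric shortest path algorithms with an application to cyclic staffing.
{\em Discrete Appl. Math.}, 3(1):37--45, 1981.

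\bibitem{Krivulin2018}
N.~Krivulin.
Using tropical optimization techniques in bi-criteria decision problems.
arXiv:1810.08662, 2018.

\bibitem{Krivulin2021}
N.~Krivulin.
Algebraic solution to constrained bi-criteria decision problem of rating alternatives through pairwise comparisons.
{\em Mathematics}, 9(4):303, 2021.

\bibitem{Krivulin2022}
N.~Krivulin.
Application of tropical optimization for solving multicriteria problems of pairwise comparisons using log-Chebyshev approximation.
arXiv:2205.10969, 2022.

\bibitem{Krivulin2023}
N.~Krivulin.
Algebraic solution to box-constrained bi-criteria problem of rating alternatives through pairwise comparisons.
arXiv:2301.09208, 2023.

\bibitem{Mulmuley}
K.~Mulmuley and P.~Shah.
A lower bound for the shortest path problem.
{\em J. Comput. System Sci.}, 63(2):253--267, 2001.

\bibitem{Nishida}
Y.~Nishida.
An algorithm for linear parametric minimum cycle mean problem.
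arXiv:2609.29234, 2026.

\bibitem{Plavka}
J.~Plavka.
$\ell$-parametric eigenproblem in max-algebra.
{\em Discrete Appl. Math.}, 150:16--28, 2005.

\bibitem{Polyhedral}
Polyhedral structures for parametric linear programs.
Preprint, arXiv:2612.23316, 2026.

\end{thebibliography}

\end{document}
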